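# Consistency of Orthonormal Representations Follows from Counting Connected Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Shivanna and Bhattacharyya [1] stated that every labelled graph $G$ on $n$ vertices has an orthonormal representation on which the transductive SVM, given a constant fraction of the labels, has error $O\big((\vartheta(G)/n)^{1/4}\big)$. Here $\vartheta$ is the Lovász function. Their argument rests on transductive Rademacher complexity. We prove the theorem by completing a square and taking one union bound. The algorithm, its parameter and the confidence level are unchanged, and the rate improves to $O\big((\vartheta(G)+\log n)/n\big)$. The proof also closes a gap. The original argument uses the identity $\vartheta(G)\vartheta(\bar G)=n$, which is false in general, and we show that the representation it selects can have error bounded away from zero.

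## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph on $V=[n]$, with fixed labels $\mathbf y\in\{\pm1\}^n$. In graph transduction, the labels are revealed on a uniformly random set $S$ of $fn$ vertices, where $0<f<1$ and $fn$ is an integer. The learner returns scores $\hat{\mathbf y}\in\mathbb R^n$ and is judged on $\bar S=V\setminus S$ by

$$er_{\bar S}[\hat{\mathbf y}]=\frac{|\{j\in\bar S: y_j\hat y_j\le0\}|}{(1-f)n}.$$

We count a zero score as an error, which only strengthens our upper bounds. The learner is *consistent* on a sequence of labelled graphs if this error tends to zero in probability.

**Notation.** We write $\mathbf A$ for the adjacency matrix of $G$, $\bar G$ for the complement graph, $\mathbf Y=\operatorname{diag}(\mathbf y)$ and $(t)_+=\max(t,0)$. Logarithms are natural. Orthonormal representations and $\vartheta$ are recalled in Section 2.

**Motivation.** Following work of Ando and Zhang [3] on normalized graph kernels, [1] runs the transductive SVM on an orthonormal representation $\mathbf U=[\mathbf u_1,\dots,\mathbf u_n]$ of $G$.

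> **Algorithm 1.** Given $\mathbf U$, $\mathbf y_S$ and $C>0$, minimize
> $$F(\mathbf z,h)=\frac12\|h\|^2+C\sum_{i=1}^n\big(1-z_i\langle h,\mathbf u_i\rangle\big)_+$$
> over all vectors $h$ and all $\mathbf z\in\{\pm1\}^n$ with $\mathbf z_S=\mathbf y_S$. Return $\hat{\mathbf y}=\mathbf U^\top h$ for any minimizer.

For fixed $\mathbf z$, the first-order condition gives $h=\sum_i\alpha_iz_i\mathbf u_i$ with $\alpha_i\ge0$, and [1] writes the program in the variables $\alpha$. Its equation (2), as printed, omits the signs $z_i$ from the regularizer. The Appendix covers that reading as well.

The main theorem of [1], Theorem 6.1, concerns each member of a sequence of labelled graphs separately, so we drop the index. It asserts that for $f\le1/2$ there is an orthonormal representation for which Algorithm 1, with

$$C^*=\left(\frac{\vartheta(G)^2(1-f)}{8n^2f\,\vartheta(\bar G)}\right)^{1/4},$$

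satisfies, with probability at least $1-1/n$,

$$er_{\bar S}[\hat{\mathbf y}]=O\left(\left(\frac{\vartheta(G)}{f^3(1-f)n}\right)^{1/4}+\frac1{1-f}\sqrt{\frac{\log n}{nf}}\right).\tag{1}$$

The representation chosen in [1] depends on $G$ and on all of $\mathbf y$, but not on $S$. The same is true of ours, and Section 4 shows that the dependence on $\mathbf y$ is necessary.

The argument in [1] adapts El-Yaniv and Pechyony [4]. It uses symmetrization, a permutation martingale, pairwise Rademacher variables, contraction, a spectral estimate and SVM duality. Later work treats a different algorithm that learns the representation [5], and carries the Rademacher approach over to ranking [6]. We know of no other proof of (1) for Algorithm 1.

The last step in [1] invokes $\vartheta(G)\vartheta(\bar G)=n$. Lovász [2] proved this for vertex-transitive graphs. In general he proved only $\vartheta(G)\vartheta(\bar G)\ge n$, which is the wrong direction for that step.

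**Contributions.** We choose a representation on which Algorithm 1 can be solved by hand. Its output is correct up to one sign per connected component. There are at most $\vartheta(G)$ components, so a union bound finishes the proof. The whole argument is Lemmas 3.1 and 3.2 and Theorem 4.1, and it uses nothing about $\vartheta$ beyond the definition. Section 5, which the proof does not need, examines the representation chosen in [1].

The ingredients have precedents. Our kernel is the LS labelling $\mathbf I+\mathbf A/\rho$ of [7, 8], also studied in [1], with signs attached. That a strongly regularized SVM is a mean classifier is well known; see [9]. The objective that results is kernel-target alignment [10], which here becomes a minimum cut as in [11]. Piccialli, Schwiddessen and Sudoso [12, Section 5] show that a semi-supervised SVM recovers the labels from the ideal kernel $\mathbf y\mathbf y^\top$. That kernel is admissible here only for complete graphs, and Lemma 3.2 is an analogue for all graphs. The union bound is the usual Occam argument [13]; see [14] for transductive versions. Our contribution is to combine these into a proof of (1).

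## 2 Preliminaries

**Orthonormal representation [2].** This is a matrix $\mathbf U=[\mathbf u_1,\dots,\mathbf u_n]$ of unit vectors in which distinct non-adjacent vertices receive orthogonal vectors. Its kernel is $\mathbf K=\mathbf U^\top\mathbf U$. Every positive semidefinite matrix with unit diagonal and zeros on the non-edges is such a kernel: take $\mathbf U=\mathbf K^{1/2}$.

**Lovász function [2].** With $\mathbf U$ ranging over the orthonormal representations of $G$ and $\mathbf c$ over unit vectors,

$$\vartheta(G)=\min_{\mathbf U,\mathbf c}\ \max_{i}\ \langle\mathbf c,\mathbf u_i\rangle^{-2}.$$

The vectors of an independent set $T$ are orthonormal. For an optimal pair, therefore, $1\ge\sum_{i\in T}\langle\mathbf c,\mathbf u_i\rangle^2\ge|T|/\vartheta(G)$, which is Lovász's bound $|T|\le\vartheta(G)$. Taking one vertex from each connected component gives, for every graph,

$$1\le\text{number of components of }G\le\vartheta(G).\tag{2}$$

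## 3 Generalization by Counting

We first bound the error of any learner that has few possible outputs. We then give a representation that makes Algorithm 1 such a learner.

**Lemma 3.1.** Let $\mathcal Z\subseteq\{\pm1\}^n$ be fixed before $S$ is drawn, with $|\mathcal Z|\le2^k$, and let $0<\delta<1$. With probability at least $1-\delta$, every $\mathbf z\in\mathcal Z$ with $\mathbf z_S=\mathbf y_S$ differs from $\mathbf y$ in at most $t=(k+\log(1/\delta))/f$ places.

*Proof.* Draw the vertices of $S$ one at a time. If $\mathbf z$ is wrong in $r>t$ places, then $S$ misses all of them with probability at most $(1-r/n)^{fn}\le e^{-ft}$. Summing over $\mathcal Z$ gives at most $2^ke^{-ft}\le\delta$. $\square$

### 3.1 Signed LS labelling

Define

$$\mathbf K=\mathbf I+\frac1n\mathbf Y\mathbf A\mathbf Y.\tag{3}$$

In each row, the absolute values of the off-diagonal entries sum to less than $1$. Hence $\mathbf K$ is positive definite, and it is the kernel of an orthonormal representation $\mathbf U$ of $G$. For the same reason,

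$$0<z_i(\mathbf K\mathbf z)_i<2\qquad\text{for all }\mathbf z\in\{\pm1\}^n\text{ and }i\in V.\tag{4}$$

**Lemma 3.2.** For this $\mathbf U$ and $0<C\le1/2$, every minimizer $(\mathbf z,h)$ in Algorithm 1 has $\operatorname{sgn}(\hat{\mathbf y})=\mathbf z$, and $\mathbf z$ equals $\mathbf y$ or $-\mathbf y$ on each component of $G$.

*Proof.* Using $(1-t)_+\ge1-t$ and completing the square,

$$F(\mathbf z,h)\ \ge\ Cn-\frac{C^2}2\,\mathbf z^\top\mathbf K\mathbf z+\frac12\|h-C\mathbf U\mathbf z\|^2.\tag{5}$$

At $h=C\mathbf U\mathbf z$, the margins $z_i\langle h,\mathbf u_i\rangle=Cz_i(\mathbf K\mathbf z)_i$ lie in $(0,1)$ by (4), so (5) is an equality. Thus for each $\mathbf z$ the unique best $h$ is $C\mathbf U\mathbf z$, and its scores have signs $\mathbf z$. It also follows that the algorithm chooses $\mathbf z$ to maximize

$$\mathbf z^\top\mathbf K\mathbf z=n+\frac2n\sum_{\{i,j\}\in E}(y_iz_i)(y_jz_j).$$

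The feasible choice $\mathbf z=\mathbf y$ makes every summand equal to $1$, so every maximizer does too. Hence $y_iz_i$ is constant on each component. $\square$

## 4 Consistency of the Signed Representation

**Theorem 4.1.** Let $(G,\mathbf y)$ be any labelled graph, and let $f,\delta\in(0,1)$. Run Algorithm 1 with the representation (3) and $C=C^*$. With probability at least $1-\delta$,

$$er_{\bar S}[\hat{\mathbf y}]\le\frac{\vartheta(G)+\log(1/\delta)}{f(1-f)n}.\tag{6}$$

In particular, (1) holds with probability at least $1-1/n$, with implied constant $1$.

*Proof.* If $\vartheta(G)\ge fn$, the right side of (6) exceeds $1$ and (6) is trivial. Otherwise, since $\vartheta(\bar G)\ge1$, we have $(C^*)^4\le f(1-f)/8\le1/32$, so $C^*<1/2$.

Let $\mathcal Z$ consist of the vectors that equal $\mathbf y$ or $-\mathbf y$ on each component. By (2), $|\mathcal Z|\le2^{\vartheta(G)}$. By Lemma 3.2, $\operatorname{sgn}(\hat{\mathbf y})$ lies in $\mathcal Z$ and agrees with $\mathbf y$ on $S$. Applying Lemma 3.1 and dividing by $|\bar S|=(1-f)n$ gives (6).

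For (1), take $\delta=1/n$ and use $er_{\bar S}[\hat{\mathbf y}]\le\min(1,a+b)\le a^{1/4}+b^{1/2}$, where

$$a=\frac{\vartheta(G)}{f(1-f)n}\le\frac{\vartheta(G)}{f^3(1-f)n},\qquad b=\frac{\log n}{f(1-f)n}\le\frac{\log n}{(1-f)^2nf}.\qquad\square$$

**Corollary 4.2** (Labelled sample complexity)**.** With the choices of Theorem 4.1, Algorithm 1 is consistent on a sequence of labelled graphs $G_n$ whenever $f_n\le1/2$ and $f_nn/\vartheta(G_n)\to\infty$.

*Proof.* Since $\vartheta(G_n)\ge1$, we have $f_nn\to\infty$. Take $\log(1/\delta)=\sqrt{f_nn}$ in (6). $\square$

For fixed $f$, this covers every family with $\vartheta(G_n)=o(n)$. It also improves [1, Corollary 6.2], which asks for a labelled fraction $\frac12(\vartheta(G_n)/n)^{1/3-\varepsilon}$.

**Discussion.** No representation chosen from $G$ alone can satisfy (1) for all labellings. To see this, draw $\mathbf y$ uniformly at random. Scores computed from $(G,S,\mathbf y_S)$ are independent of the hidden labels, so their expected error is at least $1/2$. Some fixed $\mathbf y$ therefore has expected error at least $1/2$ over $S$. This contradicts (1) when $f$ is fixed and $\vartheta(G)=o(n)$. Both here and in [1], then, the theorem says that a good representation exists. It does not say how a learner could find one.

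## 5 Max-margin Representations

Call $\mathbf U$ *max-margin* if some $\mathbf w$ satisfies $\|\mathbf w\|^2=\vartheta(G)$ and $y_i\langle\mathbf w,\mathbf u_i\rangle\ge1$ for all $i$. By the definition of $\vartheta$, no representation admits a shorter $\mathbf w$. One obtains a max-margin representation from an optimal pair $(\mathbf U,\mathbf c)$ by changing the sign of each $\mathbf u_i$ to match $y_i$. These are the representations of [1, Definition 3], and the proof in [1] takes any one of them.

When the identity assumed in [1] holds, our method applies to these representations too. We use one result of Lovász [2, Theorem 5]: the kernel of any orthonormal representation of $G$ has all eigenvalues at most $\vartheta(\bar G)$.

**Theorem 5.1.** If $\vartheta(G)\vartheta(\bar G)=n$, then for every max-margin representation and every $C>0$, (6) holds with probability at least $1-\delta$.

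*Proof.* Put $\lambda=n/\vartheta(G)=\vartheta(\bar G)$ and $a=\min(C,1/\lambda)$. Since $C(1-t)_+\ge a(1-t)$, the computation in (5) gives

$$F(\mathbf z,h)\ge an-\frac{a^2}2\mathbf z^\top\mathbf K\mathbf z+\frac12\|h-a\mathbf U\mathbf z\|^2\ge an-\frac{a^2\lambda n}2.$$

This lower bound is attained. Indeed $C(1-a\lambda)=a(1-a\lambda)\ge0$, so

$$F(\mathbf y,a\lambda\mathbf w)\le\frac{a^2\lambda n}2+Cn(1-a\lambda)=an-\frac{a^2\lambda n}2.$$

Every minimizer therefore has $h=a\mathbf U\mathbf z$ and $\mathbf K\mathbf z=\lambda\mathbf z$, and so $\hat{\mathbf y}=a\lambda\mathbf z$.

The $\lambda$-eigenspace has dimension $r\le\operatorname{tr}(\mathbf K)/\lambda=\vartheta(G)$. Some $r$ coordinates determine its vectors, so it contains at most $2^r$ sign vectors, an observation usually credited to Odlyzko [15]. Apply Lemma 3.1 to these sign vectors. $\square$

Without the identity, a max-margin representation can violate (1). The gap in [1] therefore cannot be closed by sharper estimates alone.

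**Theorem 5.2.** Let $f=1/4$. There are labelled graphs with $n\to\infty$ and $\vartheta(G)=n^{3/4}$, and max-margin representations of them, on which Algorithm 1 with $C=C^*$ has error at least $1/3-o(1)$ for every $S$.

*Proof.* For even $m$, let $n=m^8$, $k=m^6$ and $\mathbf y=\mathbf 1$. Join all pairs of vertices except those inside $[k]$. Split the other $n-k$ vertices into equal parts $V_+$ and $V_-$. With $\mathbf e_0,\dots,\mathbf e_k$ orthonormal and $\mathbf w=\mathbf e_1+\dots+\mathbf e_k$, set

$$\mathbf u_i=\mathbf e_i\quad(i\in[k]),\qquad\mathbf u_i=\mathbf w/k\pm\sqrt{1-1/k}\;\mathbf e_0\quad(i\in V_\pm).$$

This is an orthonormal representation with $\langle\mathbf w,\mathbf u_i\rangle=1$ for all $i$ and $\|\mathbf w\|^2=k$. As $[k]$ is independent, $\vartheta(G)=k$ and the representation is max-margin. Also $n-k\le\vartheta(\bar G)\le n$. Hence $Cn=\Theta(m^5)$, which tends to infinity and is $o(k)$.

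Consider $h=\mathbf e_0/\sqrt{1-1/k}$, with $z_i=-1$ exactly on $V_-\setminus S$. The hinge loss is $1$ on $[k]$, $2$ on $V_-\cap S$ and $0$ elsewhere. Consequently,

$$\min F\le1+C(k+n/2)=(1/2+o(1))\,Cn.\tag{7}$$

Any minimizer thus has $\|h\|^2=o(k)$. Its scores take constant values $p_+$ on $V_+$ and $p_-$ on $V_-$, and

$$|p_++p_-|=2|\langle h,\mathbf w\rangle|/k\le2\|h\|/\sqrt k=o(1).$$

If both values were nonnegative, both would be $o(1)$. Then $F\ge(1-o(1))Cn$, contrary to (7). So for large $m$, one of $V_+,V_-$ is entirely misclassified. It contains at least $(n-k)/2-n/4$ of the $3n/4$ unlabelled vertices. All the estimates are uniform in $S$. $\square$

## 6 Conclusion

On the signed LS labelling, the transductive SVM can be wrong only on components that contain no labelled vertex. Counting components then proves the consistency theorem of [1] for every graph, with a faster rate and an explicit constant. The argument bypasses the Rademacher bounds for general kernels in [1], which are separate results and are not reproved here.

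## References

[1] R. Shivanna and C. Bhattacharyya. Learning on graphs using orthonormal representation is statistically consistent. *NIPS*, 3635–3643, 2014.

[2] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25:1–7, 1979.

[3] R. K. Ando and T. Zhang. Learning on graph with Laplacian regularization. *NIPS*, 2006.

[4] R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. *JAIR*, 35:193–234, 2009.

[5] R. Shivanna, B. Chatterjee, R. Sankaran, C. Bhattacharyya and F. Bach. Spectral norm regularization of orthonormal representations for graph transduction. *NIPS*, 2215–2223, 2015.

[6] A. Saha, R. Shivanna and C. Bhattacharyya. How many pairwise preferences do we need to rank a graph consistently? *AAAI*, 2019. arXiv:1811.02161.

[7] C. J. Luz and A. Schrijver. A convex quadratic characterization of the Lovász theta number. *SIAM J. Discrete Math.*, 19, 2005.

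[8] V. Jethava, A. Martinsson, C. Bhattacharyya and D. Dubhashi. Lovász $\vartheta$ function, SVMs and finding dense subgraphs. *JMLR*, 14, 2013.

[9] B. van Rooyen, A. K. Menon and R. C. Williamson. Sparse robust classification via the kernel mean. arXiv:1506.01520.

[10] N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola. On kernel-target alignment. *NIPS*, 2001.

[11] A. Blum and S. Chawla. Learning from labeled and unlabeled data using graph mincuts. *ICML*, 2001.

[12] V. Piccialli, J. Schwiddessen and A. M. Sudoso. Optimization meets machine learning: an exact algorithm for semi-supervised support vector machines. arXiv:2312.09789.

[13] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Inform. Process. Lett.*, 24, 1987.

[14] P. Derbeko, R. El-Yaniv and R. Meir. Error bounds for transductive learning via compression and clustering. *NIPS*, 2003.

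[15] A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A*, 47, 1988.

## Appendix: The Regularizer as Printed

Write $\mathbf Z=\operatorname{diag}(\mathbf z)$. The SVM regularizer is $\frac12\|h\|^2=\frac12\alpha^\top\mathbf Z\mathbf K\mathbf Z\alpha$, which matches the dual programs used in [1]. Equation (2) of [1] prints $\frac12\alpha^\top\mathbf K\alpha$ instead. Read literally, the algorithm minimizes

$$F'(\mathbf z,\alpha)=\tfrac12\alpha^\top\mathbf K\alpha+C\sum_i\big(1-(\mathbf Z\mathbf K\mathbf Z\alpha)_i\big)_+$$

over $\alpha\ge0$ and sign vectors with $\mathbf z_S=\mathbf y_S$, and returns $\hat{\mathbf y}=\mathbf K\mathbf Z\alpha$.

**Claim.** With $\mathbf K=\mathbf I+\mathbf Y\mathbf A\mathbf Y/(5n)$, Lemma 3.2 holds for this program, and hence so does Theorem 4.1.

*Proof.* Let $\mathbf M=\mathbf Y\mathbf K\mathbf Y=\mathbf I+\mathbf A/(5n)$. Since $\mathbf Z\mathbf K\mathbf Z\le\mathbf M$ entrywise,

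$$F'(\mathbf z,\alpha)\ge\tfrac12\alpha^\top\mathbf K\alpha+C(n-\mathbf 1^\top\mathbf Z\mathbf K\mathbf Z\alpha)\ge\tfrac12\alpha^\top\mathbf K\alpha+C(n-\mathbf 1^\top\mathbf M\alpha).$$

The last expression has a unique minimizer $\beta\in\mathbb R^n$, which satisfies $\beta=C\mathbf M\mathbf 1-(\mathbf K-\mathbf I)\beta$. Thus $\|\beta\|_\infty\le6C/5+\|\beta\|_\infty/5$, so $\|\beta\|_\infty\le3C/2$. It follows that $\beta_i\ge C-3C/10>0$ and $0<(\mathbf M\beta)_i\le9C/5<1$.

Both inequalities are therefore equalities at the feasible point $(\mathbf y,\beta)$. So every minimizer has $\alpha=\beta$ and $\mathbf 1^\top(\mathbf M-\mathbf Z\mathbf K\mathbf Z)\beta=0$. As $\beta$ is strictly positive, $\mathbf Z\mathbf K\mathbf Z=\mathbf M$. Hence $y_iz_i$ is constant on each component, and $z_i\hat y_i=(\mathbf M\beta)_i>0$. $\square$
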